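\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\prox}{\textbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Block-Local Inertia Accelerates Stochastic Coordinate Proximal Gradient Descent, with Optimal Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic coordinate proximal inertial gradient descent, only the sampled block moves. We ask whether inertia of this kind can lower the order of the complexity. For the scheme of Sun, Qiao and Li with $m$ blocks, we prove the non-ergodic $O(m/k)$ rate that they left open. We also show that the bound $\sqrt m$ on its inertial parameter is sharp, and that the scheme does not accelerate. We then let each block use a moving average of its own past displacements. This method has constant parameters and needs no iteration counter or clock. On convex composite problems with optimal strong convexity and condition number $\kappa$, its last iterate reaches accuracy $\varepsilon$ in $O(m\kappa^{2/3}\log(1/\varepsilon))$ iterations. The exponent $2/3$ is optimal: for every $m\geq2$, no stationary linear block-local rule does better on quadratics, whatever the length of its memory.
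\end{abstract}

\begin{IEEEkeywords}
Proximal inertial gradient descent; Randomized coordinate descent; Acceleration; Non-ergodic rates; Lower bounds
\end{IEEEkeywords}

\section{Introduction}
We consider the convex multi-block problem
\begin{equation}\label{model}
\min_x\Big\{F(x):=f(x_1,\ldots,x_m)+\sum_{i=1}^m g_i(x_i)\Big\},
\end{equation}
where each $\nabla_if$ is $L$-Lipschitz in $x_i$ and each $g_i$ is proximable. Sun, Qiao and Li \cite{sql} studied a stochastic coordinate form of proximal inertial gradient descent (PIGD). It draws $i=i_k$ uniformly and independently, leaves the other blocks unchanged, and sets
\begin{equation}\label{old}
x_i^{k+1}=\prox_{\gamma g_i}\big[x_i^k-\gamma\nabla_if(x^k)+\beta(x_i^k-x_i^{k-1})\big],\qquad x^{-1}=x^0.
\end{equation}
They left its non-ergodic sublinear rate open. They proved a linear rate under the optimal strong convexity (quadratic growth) condition
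\begin{equation}\label{osc}
F(x)-\min F\geq\nu\dist(x)^2,
\end{equation}
where $\dist(x)$ is the distance from $x$ to $\arg\min F$. With $\kappa:=L/\nu$, their iteration bound is at best of order $m\kappa\log(1/\varepsilon)$, which is also achieved without inertia.

Accelerated coordinate methods replace $\kappa$ by $\sqrt\kappa$. However, they move every block of the query point at every iteration, or they coordinate the blocks through a common counter or clock. This paper asks how much can be gained when a block does nothing between its own updates and does not know how long it has waited.

We give block $i$ one memory vector $w_i$, with $w_i^0=0$. For $i=i_k$ only, we update
\begin{equation}\label{new}
\begin{aligned}
x_i^{k+1}&=\prox_{\gamma g_i}\big[x_i^k-\gamma\nabla_if(x^k)+\beta w_i^k\big],\\
w_i^{k+1}&=(1-\alpha)w_i^k+\alpha(x_i^{k+1}-x_i^k).
\end{aligned}
\end{equation}
The choice $\alpha=1$, in which a block remembers its last displacement, gives no acceleration. Taking both $\alpha$ and $1-\beta$ of order $\kappa^{-1/3}$ reduces $\kappa$ to $\kappa^{2/3}$. No other stationary linear use of a block's history improves this exponent.

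\subsection{Interpretation by Dynamical Systems}
This subsection is heuristic and is not used in the proofs. Let $g_i\equiv0$, $\gamma=L=1$, $v=\beta w$ and $\tau=\alpha(1-\beta)$. With $m$ iterations as the unit of time, the mean drift of \eqref{new} is
\begin{equation*}
\dot x=v-\nabla f(x),\qquad \dot v=-\tau v-\alpha\beta\nabla f(x).
\end{equation*}
This is a heavy ball with friction $\tau$ and Hessian damping \cite{aabr}. Its slowest mode decays at a rate of order $\min\{\tau,\alpha/(\tau\kappa)\}$.

Random sampling imposes a minimum friction. When the iterate travels along a valley with velocity $v$, the blocks advance at different moments. This pushes it up the valley walls and creates gradients of size $\|v\|$. These gradients are also sampled at random moments, so part of them enters the velocity along the valley. They increase $\|v\|^2$ at a rate of order $\alpha^2\|v\|^2$. Stability therefore requires $\tau\gtrsim\alpha^2$, and the best compromise is $\tau\sim\alpha^2\sim\kappa^{-2/3}$.

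\subsection{Related Works}
The heavy-ball method is due to Polyak \cite{polyak}, and its proximal form is studied in \cite{ipiano}. Ergodic convex rates appear in \cite{ghadimi}, and non-ergodic ones in \cite{sql,aaai}. The paper \cite{aaai} treats \eqref{old} when $g_i\equiv0$. Limits on deterministic heavy-ball acceleration are proved in \cite{gtd,mazhang}.

Without inertia, the $O(m/k)$ and $O(m\kappa\log(1/\varepsilon))$ bounds for randomized coordinate descent go back to \cite{nesterov,rt,luxiao}; see \cite{leewright} for $o(1/k)$ rates. The dependence $\sqrt\kappa$ was obtained in \cite{nesterov}, and under \eqref{osc} by restarting in \cite{fq}. The implementations in \cite{leesidford,approx} move all blocks implicitly through global coefficients. Catalyst \cite{catalyst} uses a synchronized outer loop, and the continuized method \cite{even} uses elapsed time. When such coordination is available, these methods have better bounds than \eqref{new}. We know of no earlier bound with exponent below one for a stationary block-local method.

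Stochastic heavy-ball methods are analyzed in \cite{lr,kidambi,ep}. The accelerated rate in \cite{lr} concerns the expected iterate rather than the expected error. Averaged inertia is not new: versions in which the whole momentum vector acts at each step appear in \cite{qhm,alm}. Local memory registers were proposed for randomized gossip in \cite{csy} and studied in \cite{lacm}.

Our upper bounds use the shifted iterate of \cite{ghadimi}. They also use a Moreau envelope at a shifted point, as \cite{mai} does for weakly convex problems. Lower bounds for stationary linear methods are developed in \cite{ass}, and Lemma \ref{lem-slit} is a form of the gain-margin argument in \cite{ups}. Those arguments lead to the exponent $1/2$. The step to $2/3$ is Lemma \ref{lem-two}.

\subsection{Contribution and Organization}
1. \textbf{The original scheme:} We prove a non-ergodic $O(m/k)$ rate for \eqref{old}, without coercivity, for all $0\le\beta<\sqrt m$. Larger inertia can cause divergence, and admissible inertia does not accelerate (Theorems \ref{th-old} and \ref{th-sharp}).

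2. \textbf{Acceleration by block-local inertia:} Under \eqref{osc}, scheme \eqref{new} needs $O(m\kappa^{2/3}\log(1/\varepsilon))$ iterations (Theorem \ref{th-main}). For general convex problems, this yields the rate $(m/k)^{3/2}$ up to logarithms.

3. \textbf{A matching lower bound:} Remembering only the last displacement cannot beat $\kappa$ (Theorem \ref{th-last}). No stationary linear block-local rule beats $\kappa^{2/3}$ (Theorem \ref{th-low}).

Section II collects the assumptions and two technical lemmas. Section III gives the convergence rates, Section IV the lower bounds, and Section V the conclusion. The proofs are in the appendices.

\section{Assumptions and Technical Lemmas}
The blocks are Euclidean spaces, and $g(x):=\sum_ig_i(x_i)$. The following assumption holds throughout.

\textbf{A}: The function $f$ is convex and differentiable, and $\nabla_if$ is $L$-Lipschitz in $x_i$ when the other blocks are fixed. Each $g_i$ is proper, closed and convex. The function $F$ has a minimizer, and $F(x^0)<\infty$.

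Unequal block constants can be made equal by rescaling the blocks. The global Lipschitz constant of $\nabla f$ is never used. We write $R:=\dist(x^0)$ and $\Delta:=F(x^0)-\min F$.

\emph{In all lemmas and proofs we normalize $L=1$ and $\min F=0$.} For a function $\phi$ of the state of an algorithm, its drift is
\begin{equation*}
\LL\phi:=m\big(\EE[\phi(\text{next state})\mid\text{current state}]-\phi(\text{current state})\big).
\end{equation*}
Thus $\LL\phi$ is the sum, over the $m$ possible indices, of the change in $\phi$.

The first lemma is the usual coordinate descent inequality with an arbitrary inertial vector.

\begin{lemma}\label{lem-step}
Let $F(x)<\infty$ and let $v$ be any vector. Put
\begin{equation*}
d:=\prox_{\gamma g}[x-\gamma\nabla f(x)+v]-x,\qquad G:=(v-d)/\gamma.
\end{equation*}
Suppose that a uniformly chosen block $x_i$ is replaced by $x_i+d_i$. Then, for every $y$,
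\begin{equation}\label{step}
\LL F(x)\leq F(y)-F(x)+\langle G,x-y\rangle+\langle G,d\rangle+\tfrac12\|d\|^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-root}
Let $\ell>0$, $y_{-1}=y_0=1$ and $y_{n+1}=(1+b-\ell)y_n-by_{n-1}$. Every root $t$ of $(t-1)(t-b)+\ell t$ satisfies $|t|\leq\limsup_n|y_n|^{1/n}$.
\end{lemma}

\section{Convergence Rates}
\subsection{The Original Stochastic Coordinate PIGD}
We first answer the question left in \cite{sql}, for constant parameters in the stepsize range used there.

\begin{theorem}\label{th-old}
Let $m\geq2$, $\beta\geq0$, $\gamma>0$ and $\theta:=1-\gamma L/2-\beta/\sqrt m>0$. The iterates of \eqref{old} satisfy
\begin{equation*}
\EE F(x^k)-\min F\leq\frac{m}{k+1}\Big(\frac{R^2}{2\gamma}+\frac{4\Delta}{\theta}\Big).
\end{equation*}
Moreover, $\EE F(x^k)-\min F=o(1/k)$.
\end{theorem}

\begin{theorem}\label{th-sharp}
Let $m\geq2$. Apply \eqref{old} to $f(x)=\frac\mu2\|x\|^2$ and $g\equiv0$ on $\mathbb R^m$, from $x^0=(1,\ldots,1)$.

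(i) If $\beta>\sqrt m$ and $\gamma>0$, then $\EE f(x^k)$ is unbounded for all sufficiently small $\mu>0$.

(ii) Under the conditions of Theorem \ref{th-old}, if $0<\mu\leq L/50$, then
\begin{equation*}
\limsup_k\big(\EE f(x^k)\big)^{1/k}\geq1-\frac{20\mu}{mL}.
\end{equation*}
\end{theorem}

The inertial term in \eqref{old} vanishes unless $i_k=i_{k-1}$, which explains (ii).

\subsection{Acceleration under Optimal Strong Convexity}
We now run \eqref{new} with
\begin{equation}\label{par}
\gamma=1/L,\qquad0<\alpha\leq1/24,\qquad\beta=1-12\alpha.
\end{equation}
Using $F(x)$ as the potential energy would charge too much for the random excursions up the valley walls. We therefore give $F(x)$ a weight of order $\alpha$ only. The main potential is the Moreau envelope
\begin{equation*}
F_\rho(q):=\min_y\Big\{F(y)+\frac{1}{2\rho}\|y-q\|^2\Big\},
\end{equation*}
with $\rho$ of order $1/\alpha$. The algorithm never computes it. Define the constants
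\begin{equation*}
\tau:=\alpha(1-\beta)=12\alpha^2,\quad b:=\frac1{1+\beta},\quad\bar b:=b+\frac12,\quad\rho:=\frac{b^2}{\alpha\bar b},\quad c:=\frac{b-2\alpha\bar b}{1-\tau}.
\end{equation*}
For a state $(x,w)$, put
\begin{equation*}
v:=\beta w,\quad q:=x-\frac b\alpha v,\quad z:=x+\frac v\tau,\quad P:=\nabla F_\rho(q),\quad y:=q-\rho P.
\end{equation*}
The Lyapunov function and its dissipation are
\begin{align}
\xi&:=F_\rho(q)+3\alpha F(x)+\frac{c}{2\alpha\beta}\|v\|^2+\frac{\tau^2}{4\alpha}\dist(z)^2,\label{xi}\\
D&:=F(y)+\rho\|P\|^2+\frac{1}{2\alpha}\|v\|^2.\nonumber
\end{align}

\begin{lemma}\label{lem-drift}
Under \eqref{par},
\begin{equation*}
\LL F(x)\leq-\alpha F(x)+2\alpha D,\qquad\LL\xi\leq-\alpha^2\big(4D+F(x)\big).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem-comp}
Under \eqref{osc} and \eqref{par}, put $\Theta:=\max\{1,27\alpha^3\kappa\}$. Then
\begin{equation*}
D/2\leq\xi\leq\Theta\big(4D+F(x)\big).
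\end{equation*}
\end{lemma}

\begin{theorem}\label{th-main}
Suppose that $F$ satisfies \eqref{osc}, and run \eqref{new} with the parameters \eqref{par}. With $\Theta=\max\{1,27\alpha^3\kappa\}$, for all $k\geq0$,
\begin{equation*}
\EE F(x^k)-\min F\leq11\,\Theta\Big(1-\frac{\alpha^2}{\Theta m}\Big)^k\Delta.
\end{equation*}
In particular, if $\kappa\geq512$ and $\alpha=\frac13\kappa^{-1/3}$, then
\begin{equation}\label{rate}
\EE F(x^k)-\min F\leq11\Big(1-\frac{1}{9m\kappa^{2/3}}\Big)^k\Delta.
\end{equation}
\end{theorem}

The bound concerns the last iterate, and the set of minimizers may be unbounded. Knowledge of $\nu$ is needed only to tune the rate, since every $\alpha$ allowed by \eqref{par} gives linear convergence.

\subsection{Two Consequences}
Without \eqref{osc}, we can add a small quadratic term. It is separable, so the method remains block-local.

\begin{corollary}\label{cor}
Let $T:=k/m\geq11000$ and $\alpha:=\sqrt{2\log T/T}$. Run \eqref{new} with \eqref{par}, after replacing each $g_i$ by $g_i+27\alpha^3L\|\cdot-x_i^0\|^2$. Then the original objective satisfies
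\begin{equation*}
\EE F(x^k)-\min F\leq27LR^2\Big(\frac{2\log T}{T}\Big)^{3/2}+\frac{11\Delta}{T^2}.
\end{equation*}
\end{corollary}

The second consequence concerns randomized gossip \cite{boyd}. Take a connected graph with oriented incidence matrix $E$, Laplacian spectral gap $\lambda_2$, and initial node values $u^0$. The function $f(x)=\frac12\|u^0+Ex\|^2$ of the edge flows has $L=2$ and satisfies \eqref{osc} with $\nu=\lambda_2/2$.

In terms of $u=u^0+Ex$, scheme \eqref{new} reads as follows. When the edge $e$ from $j$ to $i$ is activated, it transfers $d=(u_j-u_i)/2+\beta w_e$ from $j$ to $i$. It then replaces $w_e$ by $(1-\alpha)w_e+\alpha d$. By Theorem \ref{th-main}, the mean squared deviation from the average falls by a factor $\varepsilon$ after
\begin{equation*}
O\big((1+\lambda_2^{-2/3})\log(2/\varepsilon)\big)
\end{equation*}
activations per edge on average. On a path with $n$ nodes, the factor $n^2$ of ordinary gossip becomes $n^{4/3}$, with one stored number per edge and no clock.

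\section{Lower Bounds for Block-Local Inertia}
In this section the blocks are scalar, $g\equiv0$ and $0<\mu<1$. Let $\mathcal Q_\mu^m$ be the class of functions $f(x)=\frac12x^\top Ax$ on $\mathbb R^m$ with $\mu I\preceq A\preceq I$. They satisfy Assumption \textbf{A} and \eqref{osc} with $L=1$ and $\kappa=2/\mu$.

\begin{definition}
A \emph{stationary linear block-local rule} is given by a real sequence $(h_n)_{n\geq1}$. Indices are drawn uniformly and independently, and only the drawn block moves. At its $n$-th selection, block $i$ reads $G_{i,n}:=\nabla_if(x)$ at the current iterate and moves to
\begin{equation}\label{rule}
x_i=x_i^0-\sum_{j=1}^nh_{n+1-j}G_{i,j}.
\end{equation}
The rule has \emph{rate} $r\in(0,1]$ on $\mathcal Q_\mu^m$ if $\EE f(x^k)=O((1-r/m)^k)$ for every $f\in\mathcal Q_\mu^m$ and every $x^0$.
\end{definition}

The sequence $(h_n)$ may depend on $m$ and $\mu$, with no restriction on its signs or growth. The constant in $O(\cdot)$ may depend on everything except $k$. The definition covers every method, started at rest, in which a block's displacement is a fixed linear combination of its earlier displacements and the partial derivatives it has read. In particular, \eqref{new} is such a rule.

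We first reduce the problem to one and two blocks.

\begin{lemma}\label{lem-red}
Suppose that a rule has rate $r'$ on $\mathcal Q_\mu^m$, where $m\geq2$, and let $0<r<r'$. For $j\in\{1,2\}$, the same rule applied to any function in $\mathcal Q_\mu^j$ satisfies
\begin{equation}\label{sum}
\sum_{n\geq0}(1-r/j)^{-n}\,\EE\|x^n\|^2<\infty.
\end{equation}
\end{lemma}

Besides scalar quadratics, we need only one test problem:
\begin{equation}\label{test}
f(x)=\frac\mu4(x_1+x_2)^2+\frac14(x_1-x_2)^2,\qquad x^0=(1,1).
\end{equation}

\subsection{Inertia from the Last Displacement}
\begin{theorem}\label{th-last}
Let $m\geq2$ and $\mu\leq1/16$. Suppose that \eqref{new} with $\alpha=1$, $\gamma>0$ and $0\leq\beta<1$ has rate $r$ on $\mathcal Q_\mu^m$. Then $\gamma\leq24(1-\beta)$ and $r\leq96\mu$.
\end{theorem}

Thus the averaging in \eqref{new} is essential. With a single block, the same iteration is Polyak's method, which does accelerate on quadratics.

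\subsection{Arbitrary Memory}
Associate with a rule the formal power series
\begin{equation*}
H(\zeta):=\sum_{n\geq1}h_n\zeta^n,\qquad S:=\frac1{1+H},\qquad B:=\mu+(1-\mu)S.
\end{equation*}
The next lemma records what the one-block problems imply about $B$.

\begin{lemma}\label{lem-slit}
Under the conditions of Lemma \ref{lem-red}, the series $S$ and $B$ converge on the disc $|\zeta|<1+r/2$. On this disc, $B$ takes no value in $(-\infty,0]$. Moreover, $B(0)=1$ and $B(1)=\mu$.
\end{lemma}

The random order of the updates on \eqref{test} gives a further constraint.

\begin{lemma}\label{lem-two}
Assume the conditions of Lemma \ref{lem-red}, and write $\psi(\zeta):=\zeta/(1-\zeta)$. If $0<t<u<1$ and $8\psi(t)^2\psi(u)<1$, then
\begin{equation*}
\psi(t)B(t)<\psi(u)B(u).
\end{equation*}
\end{lemma}

Take $1-u$ of order $r$ and $t$ of order $\sqrt r$. Harnack's inequality shows that the two sides have orders $\sqrt r$ and $\mu/r$, which gives the lower bound.

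\begin{theorem}\label{th-low}
Let $m\geq2$. Every rate $r$ of a stationary linear block-local rule on $\mathcal Q_\mu^m$ satisfies $r^{3/2}\leq72\mu$. Consequently, for $\mu\leq1/256$, the supremum $r^*(m,\mu)$ of the rates of all such rules obeys
\begin{equation*}
\frac1{15}\,\mu^{2/3}\leq r^*(m,\mu)\leq18\,\mu^{2/3}.
\end{equation*}
\end{theorem}

\section{Conclusion}
Inertia confined to the sampled block can lower the complexity of randomized coordinate descent from $m\kappa$ to $m\kappa^{2/3}$ iterations per digit of accuracy. One averaged displacement per block achieves this on convex composite problems with optimal strong convexity. Longer linear memory cannot improve the order, even on quadratics.

The lower bound concerns linear, stationary rules shared by all blocks. It does not cover nonlinear rules or coefficients that depend on a counter. We also do not claim a matching lower bound for Corollary \ref{cor}.

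\begin{thebibliography}{99}
\bibitem{sql} T.~Sun, L.~Qiao, and D.~Li, ``Non-ergodic complexity of convex proximal inertial gradient descents,'' arXiv:1801.07389, 2018.
\bibitem{aabr} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont, ``A second-order gradient-like dissipative dynamical system with Hessian-driven damping,'' {\em J. Math. Pures Appl.}, vol.~81, 2002.
\bibitem{polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' {\em USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
\bibitem{ipiano} P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock, ``iPiano: Inertial proximal algorithm for nonconvex optimization,'' {\em SIAM J. Imaging Sci.}, vol.~7, 2014.
\bibitem{ghadimi} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' {\em ECC}, 2015.
\bibitem{aaai} T.~Sun, P.~Yin, D.~Li, C.~Huang, L.~Guan, and H.~Jiang, ``Non-ergodic convergence analysis of heavy-ball algorithms,'' {\em AAAI}, 2019.
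\bibitem{gtd} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{mazhang} J.~Ma and J.~Zhang, ``A lower bound for the heavy-ball method on smooth convex functions,'' arXiv:2609.08656, 2026.
\bibitem{nesterov} Y.~Nesterov, ``Efficiency of coordinate descent methods on huge-scale optimization problems,'' {\em SIAM J. Optim.}, vol.~22, 2012.
\bibitem{rt} P.~Richt\'arik and M.~Tak\'a\v{c}, ``Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function,'' {\em Math. Program.}, vol.~144, 2014.
\bibitem{luxiao} Z.~Lu and L.~Xiao, ``On the complexity analysis of randomized block-coordinate descent methods,'' {\em Math. Program.}, vol.~152, 2015.
\bibitem{leewright} C.-P. Lee and S.~J. Wright, ``First-order algorithms converge faster than $O(1/k)$ on convex problems,'' arXiv:1812.08485, 2018.
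\bibitem{fq} O.~Fercoq and Z.~Qu, ``Restarting the accelerated coordinate descent method with a rough strong convexity estimate,'' {\em Comput. Optim. Appl.}, vol.~75, 2020.
\bibitem{leesidford} Y.~T. Lee and A.~Sidford, ``Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems,'' {\em FOCS}, 2013.
\bibitem{approx} O.~Fercoq and P.~Richt\'arik, ``Accelerated, parallel, and proximal coordinate descent,'' {\em SIAM J. Optim.}, vol.~25, 2015.
\bibitem{catalyst} H.~Lin, J.~Mairal, and Z.~Harchaoui, ``A universal catalyst for first-order optimization,'' {\em NIPS}, 2015.
\bibitem{even} M.~Even {\em et al.}, ``Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms,'' {\em NeurIPS}, 2021.
\bibitem{lr} N.~Loizou and P.~Richt\'arik, ``Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods,'' arXiv:1712.09677, 2017.
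\bibitem{kidambi} R.~Kidambi, P.~Netrapalli, P.~Jain, and S.~Kakade, ``On the insufficiency of existing momentum schemes for stochastic optimization,'' {\em ICLR}, 2018.
\bibitem{ep} K.~Everett and E.~Paquette, ``Dynamics of stochastic momentum with sparse updates in high dimensions,'' arXiv:2605.28961, 2026.
\bibitem{qhm} J.~Ma and D.~Yarats, ``Quasi-hyperbolic momentum and Adam for deep learning,'' {\em ICLR}, 2019.
\bibitem{alm} S.~J. Alderman, R.~W. Luikart, and N.~F. Marshall, ``Randomized Kaczmarz with geometrically smoothed momentum,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~45, 2024.
\bibitem{csy} M.~Cao, D.~A. Spielman, and E.~M. Yeh, ``Accelerated gossip algorithms for distributed computation,'' {\em Allerton Conference}, 2006.
\bibitem{lacm} J.~Liu, B.~D.~O. Anderson, M.~Cao, and A.~S. Morse, ``Analysis of accelerated gossip algorithms,'' {\em Automatica}, vol.~49, 2013.
\bibitem{mai} V.~V. Mai and M.~Johansson, ``Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization,'' {\em ICML}, 2020.
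\bibitem{ass} Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir, ``On lower and upper bounds in smooth and strongly convex optimization,'' {\em J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{ups} V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' {\em Automatica}, vol.~155, 2023.
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' {\em IEEE Trans. Inf. Theory}, vol.~52, 2006.
\end{thebibliography}

\appendices
\section{Proofs of Lemmas \ref{lem-step} and \ref{lem-root}}
Summing the descent inequality over the blocks gives
\begin{equation*}
\LL F(x)\leq\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2+g(x+d)-g(x).
\end{equation*}
The definition of the proximal map gives $G-\nabla f(x)\in\partial g(x+d)$. Hence
\begin{equation*}
g(x+d)\leq g(y)+\langle G-\nabla f(x),x+d-y\rangle.
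\end{equation*}
Combining these with $\langle\nabla f(x),y-x\rangle\leq f(y)-f(x)$ proves Lemma \ref{lem-step}.

For Lemma \ref{lem-root}, let $t'$ be the other root. Then $t'\neq1$ because $\ell>0$. The recurrence gives $y_n-t'y_{n-1}=t^n(1-t')$, and the claim follows.

\section{Proof of Theorem \ref{th-old}}
Put $\delta^k:=x^k-x^{k-1}$ and $\chi:=1-\gamma/2$. We use
\begin{equation*}
\phi_k:=F(x^k)+\frac{\chi}{2\gamma}\|\delta^k\|^2,
\end{equation*}
which is the Lyapunov function of \cite{sql} for deterministic PIGD. Apply Lemma \ref{lem-step} with $v=\beta\delta$. We have
\begin{equation*}
\langle G,d\rangle+\tfrac12\|d\|^2=\frac\beta\gamma\langle\delta,d\rangle-\frac\chi\gamma\|d\|^2,\qquad\LL\|\delta\|^2=\|d\|^2-m\|\delta\|^2.
\end{equation*}
Since $2\sqrt m\langle\delta,d\rangle\leq\|d\|^2+m\|\delta\|^2$, it follows that
\begin{equation}\label{old1}
\LL\phi\leq F(y)-F(x)+\langle G,x-y\rangle-\frac\theta{2\gamma}\big(\|d\|^2+m\|\delta\|^2\big).
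\end{equation}
Let $a_k:=\EE\|d^k\|^2=m\EE\|\delta^{k+1}\|^2$ and $a_{-1}:=0$. Taking $y=x$ in \eqref{old1} shows that $\EE\phi_k$ is non-increasing and that
\begin{equation}\label{old2}
\sum_ka_k\leq\gamma m\Delta/\theta.
\end{equation}

Let $x^*$ be the minimizer nearest to $x^0$, and put $r_k:=\EE\|x^k-x^*\|^2$. Since $\gamma G=\beta\delta-d$, expanding the squares gives
\begin{equation*}
2\gamma\EE\langle G^k,x^k-x^*\rangle=\beta\big(r_k-r_{k-1}+a_{k-1}/m\big)-m(r_{k+1}-r_k)+a_k.
\end{equation*}
Young's inequality, $\beta<\sqrt m$ and $m\geq2$ give
\begin{equation*}
\beta r_{K-1}-mr_K\leq\frac{\beta}{m-\beta}a_{K-1}\leq3a_{K-1}.
\end{equation*}
Summing over $k<K$, we obtain
\begin{equation*}
2\gamma\sum_{k<K}\EE\langle G^k,x^k-x^*\rangle\leq mR^2+4\sum_{k<K}a_k.
\end{equation*}
Now sum \eqref{old1} with $y=x^*$ and use \eqref{old2}. This yields
\begin{equation*}
\sum_k\EE F(x^k)\leq m\Delta+\frac{mR^2}{2\gamma}+\frac{2m\Delta}\theta.
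\end{equation*}
By \eqref{old2}, the second terms of $\EE\phi_k$ sum to at most $\Delta/(2\theta)$. As $\theta\leq1$, we conclude that $\sum_k\EE\phi_k\leq m(R^2/(2\gamma)+4\Delta/\theta)$. Both assertions follow because $\EE\phi_k$ is nonnegative, non-increasing and at least $\EE F(x^k)$.

\section{Proof of Theorem \ref{th-sharp}}
(i) With probability $m^{-k}$, the first $k$ indices all equal $1$. On this event $x_1^k=y_k$, where $(y_k)$ is the sequence of Lemma \ref{lem-root} with $b=\beta$ and $\ell=\gamma\mu$. As $\mu\to0$, one root tends to $\beta>\sqrt m$. Hence $\EE f(x^k)\geq\frac\mu2m^{-k}y_k^2$ is unbounded for small $\mu$.

(ii) The sequence $\EE x_1^k$ follows the recurrence of Lemma \ref{lem-root} with $b=\beta/m<1/\sqrt2$ and $\ell=\gamma\mu/m\leq1/50$. The polynomial is positive at $1$. At $t=1-5\ell\geq0.9$, its value is $\ell(5b-4t)<0$. It therefore has a root larger than $1-5\ell\geq1-10\mu/m$. Lemma \ref{lem-root} and $\EE f(x^k)\geq\frac\mu2(\EE x_1^k)^2$ finish the proof.

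\section{Proof of Lemma \ref{lem-drift}}
From \eqref{par} we have
\begin{equation*}
\tfrac12\leq\beta<1,\qquad\tfrac12+3\alpha\leq b\leq\tfrac23,\qquad1\leq\bar b\leq\tfrac76,\qquad\alpha\rho\leq\tfrac12.
\end{equation*}
Since $\tau b\leq2\alpha\bar b\leq3\alpha$, we also have $\frac12\leq c\leq b$.

Let $d$ and $G=v-d$ be as in Lemma \ref{lem-step}. If block $i$ is drawn, the vectors $x,v,q,z$ change only in that block. Their increments are the $i$-th blocks of, respectively,
\begin{equation}\label{inc}
v-G,\qquad-\tau v-\alpha\beta G,\qquad b(2v-G),\qquad-\frac\alpha\tau G.
\end{equation}
Since $\gamma=1$, inequality \eqref{step} states that, for every point $p$,
\begin{equation}\label{step1}
\LL F(x)\leq F(p)-F(x)+\langle G,x-p\rangle+\tfrac12\|v\|^2-\tfrac12\|G\|^2.
\end{equation}
We use the standard facts that $\nabla F_\rho$ is $1/\rho$-Lipschitz, $P\in\partial F(y)$, and $F_\rho(q)=F(y)+\frac\rho2\|P\|^2$. Note also that $x-y=\frac b\alpha v+\rho P$.

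\emph{The first inequality.} Take $p=x+\alpha(y-x)$ in \eqref{step1}. Convexity and Young's inequality give
\begin{align}
\LL F(x)&\leq\alpha\big(F(y)-F(x)\big)+\tfrac12\|bv+\alpha\rho P\|^2+\tfrac12\|v\|^2\nonumber\\
&\leq\alpha\big(F(y)-F(x)\big)+\|v\|^2+\alpha^2\rho^2\|P\|^2\leq-\alpha F(x)+2\alpha D.\label{first}
\end{align}

\emph{The second inequality.} We estimate the four terms of $\xi-\alpha F(x)$. By \eqref{inc} and the smoothness of the envelope,
\begin{equation*}
\LL F_\rho(q)\leq b\langle P,2v-G\rangle+\frac{\alpha\bar b}2\|2v-G\|^2.
\end{equation*}
The subgradient inequality at $y$ reads $F(x)-F(y)\geq\frac b\alpha\langle P,v\rangle+\rho\|P\|^2$. Therefore
\begin{equation}\label{d1}
\LL F_\rho(q)\leq2\alpha\big(F(x)-F(y)-\rho\|P\|^2\big)-b\langle G,P\rangle+\frac{\alpha\bar b}2\|2v-G\|^2.
\end{equation}

Let $x^*$ be the minimizer nearest to the current $z$. Add \eqref{step1} at $p=y$, with weight $2\alpha-\tau/2=\alpha\bar b/b$, to \eqref{step1} at $p=x^*$, with weight $\tau/2$. This gives
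\begin{equation}\label{d2}
2\alpha\LL F(x)\leq\Big(2\alpha-\frac\tau2\Big)F(y)-2\alpha F(x)+\langle G,\bar bv+bP\rangle+\frac\tau2\langle G,x-x^*\rangle+\alpha\|v\|^2-\alpha\|G\|^2.
\end{equation}
Bounding the next value of $\dist(z)$ by the distance to the same point $x^*$, we get
\begin{equation}\label{d3}
\frac{\tau^2}{4\alpha}\LL\dist(z)^2\leq-\frac\tau2\langle G,x-x^*\rangle-\frac12\langle G,v\rangle+\frac\alpha4\|G\|^2.
\end{equation}
Finally, \eqref{inc} gives
\begin{equation}\label{d4}
\frac{c}{2\alpha\beta}\LL\|v\|^2=-\frac{c\tau(2-\tau)}{2\alpha\beta}\|v\|^2-c(1-\tau)\langle G,v\rangle+\frac{c\alpha\beta}2\|G\|^2.
\end{equation}

Add \eqref{d1}--\eqref{d4}. The terms in $F(x)$, $\langle G,P\rangle$ and $\langle G,x-x^*\rangle$ cancel. The coefficient of $\langle G,v\rangle$ is $b-2\alpha\bar b-c(1-\tau)=0$. Since $1-b=\beta b$, the coefficient of $\|G\|^2$ is
\begin{equation*}
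\alpha\Big(\frac{\bar b}2-\frac34+\frac{c\beta}2\Big)=\frac{\alpha\beta}2(c-b)\leq0.
\end{equation*}
Using $c\geq\frac12$, $2b\leq1/\beta$ and $6-3\tau\geq5\beta+1$, the coefficient of $\|v\|^2$ is
\begin{equation*}
\alpha(2+2b)-\frac{c\tau(2-\tau)}{2\alpha\beta}\leq\alpha\Big(2+\frac1\beta-\frac{6-3\tau}{\beta}\Big)\leq-3\alpha.
\end{equation*}
Hence
\begin{equation*}
\LL\big(\xi-\alpha F(x)\big)\leq-6\alpha^2F(y)-2\alpha\rho\|P\|^2-3\alpha\|v\|^2\leq-6\alpha^2D.
\end{equation*}
Adding $\alpha$ times \eqref{first} completes the proof.

\section{Proof of Lemma \ref{lem-comp}}
Since $\frac12\leq c/\beta\leq\frac43$,
\begin{equation*}
\frac12D\leq F_\rho(q)+\frac c{2\alpha\beta}\|v\|^2\leq\frac43D.
\end{equation*}
This gives the lower bound on $\xi$. Next, $z=y+\rho P+\frac{2b}\tau v$, and \eqref{osc} gives $\dist(y)^2\leq\kappa F(y)$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation*}
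\dist(z)^2\leq\Big(\kappa+\rho+\frac{8\alpha b^2}{\tau^2}\Big)D.
\end{equation*}
As $\tau^2/(4\alpha)=36\alpha^3$, the last term of \eqref{xi} is at most
\begin{equation*}
\big(36\alpha^3\kappa+36\alpha^3\rho+2b^2\big)D\leq\Big(\frac43\Theta+\frac1{32}+\frac89\Big)D.
\end{equation*}
Thus $\xi\leq4\Theta D+3\alpha F(x)$, which implies the upper bound.

\section{Proofs of Theorem \ref{th-main} and Corollary \ref{cor}}
Initially $v=0$ and $q=z=x^0$. Hence
\begin{equation*}
\xi_0\leq(1+3\alpha+36\alpha^3\kappa)\Delta\leq\tfrac52\Theta\Delta.
\end{equation*}
Put $\omega:=1-\alpha^2/(\Theta m)$. Lemmas \ref{lem-drift} and \ref{lem-comp} give $\LL\xi\leq-\alpha^2\xi/\Theta$, so $\EE\xi_k\leq\frac52\Theta\Delta\omega^k$. The first inequality of Lemma \ref{lem-drift} and $D\leq2\xi$ then give
\begin{equation*}
\EE F(x^{k+1})\leq\Big(1-\frac\alpha m\Big)\EE F(x^k)+\frac{10\alpha}m\Theta\Delta\omega^k.
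\end{equation*}
Since $11-\alpha/m\leq11\omega$, induction yields $\EE F(x^k)\leq11\Theta\Delta\omega^k$. For $\alpha=\frac13\kappa^{-1/3}$ we have $\Theta=1$, which gives \eqref{rate}.

For the corollary, $T\geq11000$ ensures $\alpha\leq1/24$. Let $\nu:=27\alpha^3$ and $\widetilde F:=F+\nu\|\cdot-x^0\|^2$. This function is $2\nu$-strongly convex, so it satisfies \eqref{osc}, and $\Theta=1$. Moreover,
\begin{equation*}
F\leq\widetilde F,\qquad0\leq\min\widetilde F\leq\nu R^2,\qquad\widetilde F(x^0)=\Delta.
\end{equation*}
Theorem \ref{th-main} gives $\EE F(x^k)\leq\nu R^2+11e^{-\alpha^2T}\Delta$, as claimed.

\section{Proof of Lemma \ref{lem-red}}
Extend the $j$-block function by adding $\frac12\sum_{i>j}x_i^2$, and start the new coordinates at zero. By \eqref{rule}, they stay at zero, and selecting them has no effect on the first $j$ blocks.

Let $a_n$ be the mean squared norm after $n$ steps of the $j$-block method, and put $p:=j/m$. The $m$-block iterates satisfy
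\begin{equation*}
\EE\|x^k\|^2=\sum_{n\leq k}\binom knp^n(1-p)^{k-n}a_n.
\end{equation*}
Put $s:=1-r/m>1-p$. Exchanging sums of nonnegative terms gives
\begin{equation*}
\sum_ks^{-k}\EE\|x^k\|^2=\sum_n\frac{s\,p^n}{(s-1+p)^{n+1}}a_n=\frac{sm}{j-r}\sum_n(1-r/j)^{-n}a_n.
\end{equation*}
The left side is finite because $r<r'$ and $\|x\|^2\leq2f(x)/\mu$.

\section{Proof of Theorem \ref{th-last}}
It suffices to bound every number smaller than the given rate, so we may assume \eqref{sum}. Run the method on \eqref{test}, with Hessian $A$, and put $\epsilon:=1-\beta$. The blocks of $x$ and $w$ are incremented by those of
\begin{equation*}
d:=\beta w-\gamma Ax,\qquad e:=d-w=-\epsilon w-\gamma Ax.
\end{equation*}
For a quadratic form $\phi$ of the state, write $[\phi]:=\sum_n\EE\phi(x^n,w^n)$. By \eqref{sum}, $[\|x\|^2]$ is finite. So is $[\|d\|^2]$, because $\EE\|d^n\|^2=2\EE\|x^{n+1}-x^n\|^2$. The relation $2\EE\|w^{n+1}\|^2=\EE\|w^n\|^2+\EE\|d^n\|^2$ then gives
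\begin{equation*}
M:=[\|w\|^2]=[\|d\|^2]\in(0,\infty).
\end{equation*}
All sums $[\phi]$ therefore converge, and $[\LL\phi]=-2\phi(x^0,0)$. Put $N:=[\|e\|^2]$. Expanding $\|d-e\|^2=\|w\|^2$ gives $[\langle d,e\rangle]=N/2$.

Fix one of the unit eigenvectors $(1,\pm1)/\sqrt2$ of $A$, and denote components along it by a hat. Let $\ell\in\{\gamma\mu,\gamma\}$ be the corresponding eigenvalue of $\gamma A$. Then
\begin{equation*}
\LL\hat x^2=2\hat x\hat d+\tfrac12\|d\|^2,\quad\LL(\hat x\hat w)=\hat x\hat e+\hat w\hat d+\tfrac12\langle d,e\rangle,\quad\LL\hat w^2=2\hat w\hat e+\tfrac12\|e\|^2.
\end{equation*}
With $X:=[\hat x^2]$, $C:=[\hat x\hat w]$ and $V:=[\hat w^2]$, summation gives
\begin{equation}\label{mom}
\ell X\geq\beta C+\frac M4,\qquad\ell X+(\epsilon+\ell)C=\beta V+\frac N4,\qquad\ell C=\frac N4-\epsilon V.
\end{equation}
The first two relations imply $(1+\ell)C\leq\beta V+N/4$. Multiplying by $\ell$ and using the third gives $N\leq4(\epsilon+\ell)V$. For $\ell=\gamma\mu$, this yields
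\begin{equation*}
N\leq4(\epsilon+\gamma\mu)M.
\end{equation*}
The first and third relations in \eqref{mom} also give
\begin{equation*}
[\hat e^2]=\epsilon^2V+2\epsilon\ell C+\ell^2X\geq(1+\epsilon)\frac N4-\epsilon V+\frac{\ell M}4.
\end{equation*}
Adding this over the two eigenvectors, we get $N\geq N/2-\epsilon M+\gamma M/4$. The two bounds on $N$ imply $\gamma/4\leq3\epsilon+2\gamma\mu$. Since $\mu\leq1/16$, it follows that $\gamma\leq24\epsilon$.

Now apply the method to the scalar function $\frac\mu2x^2$ from $x^0=1$. The roots $t,t'$ in Lemma \ref{lem-root} satisfy $tt'=\beta$ and $(1-t)(1-t')=\gamma\mu$. Order them so that $|t'|\leq\sqrt\beta$. Then $|1-t'|\geq\epsilon/2$, and hence $|1-t|\leq48\mu$. By \eqref{sum} and Lemma \ref{lem-root}, $|t|^2\leq1-r$. Therefore $r\leq2(1-|t|)\leq96\mu$.

\section{Proof of Lemma \ref{lem-slit}}
For $\lambda\in[\mu,1]$, apply the rule to $\frac\lambda2x^2$ from $x^0=1$. Let $Y_\lambda(\zeta)$ be the generating series of the iterates. By \eqref{sum}, it converges for $|\zeta|<(1-r)^{-1/2}$, and this radius is at least $1+r/2$.

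Equation \eqref{rule} says that $Y_\lambda=(1-\zeta)^{-1}-\lambda HY_\lambda$. Thus
\begin{equation*}
S_\lambda:=(1+\lambda H)^{-1}=(1-\zeta)Y_\lambda
\end{equation*}
converges on the stated disc. In particular, $S=S_1$ satisfies $S(0)=1$ and $S(1)=0$, which gives the two values of $B$.

The identity
\begin{equation}\label{res}
S_\lambda\cdot\big(\lambda+(1-\lambda)S\big)=S
\end{equation}
holds formally, and hence on the disc. Suppose that $B(\zeta)=-s$ with $s\geq0$. Then $S(\zeta)=-(\mu+s)/(1-\mu)\neq0$. For $\lambda=(\mu+s)/(1+s)\in[\mu,1)$, however, the left side of \eqref{res} vanishes at $\zeta$. This is a contradiction.

\section{Proof of Lemma \ref{lem-two}}
The coefficients of $B$ are real, so $B>0$ on $[0,1]$ by Lemma \ref{lem-slit}. The claimed inequality therefore holds at $t=0$. For fixed $u$, the admissible values of $t$ form an interval with left endpoint $0$. By continuity, it suffices to exclude equality. We do this by evaluating a generating series of the random iterates at suitable $2\times2$ matrices.

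\emph{Step 1: A formal identity.} For a finite word $\omega$ in the letters $1,2$, let $x(\omega)$ be the iterate on \eqref{test} after the selections $\omega$, read from left to right. By \eqref{sum},
\begin{equation}\label{l2}
\sum_\omega2^{-|\omega|}\|x(\omega)\|^2<\infty.
\end{equation}
Let $W_1,W_2$ be noncommuting indeterminates, and let $W_\omega$ be their product along $\omega$. Define
\begin{equation*}
X:=\sum_\omega x_1(\omega)W_\omega,\qquad\Gamma:=\sum_\omega\nabla_1f(x(\omega))W_\omega,\qquad V:=W_1(I-W_2)^{-1}.
\end{equation*}
For $n\geq1$, the series $V^n$ is the sum of all words that begin with $1$ and contain exactly $n$ ones. Splitting a word before each occurrence of $1$, we see that \eqref{rule} becomes
\begin{equation*}
X=(I-W_1-W_2)^{-1}-\Gamma H(V).
\end{equation*}
Multiply on the right by $S(V)$ and use $HS=1-S$. This gives
\begin{equation}\label{formal}
XS(V)+\Gamma\big(I-S(V)\big)=(I-W_1-W_2)^{-1}S(V).
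\end{equation}
The radius of convergence of $S$ exceeds one, so the coefficients of the words in $S(V)$ are bounded.

\emph{Step 2: Substitution of matrices.} Put
\begin{equation*}
\ell:=\frac1{1+u+t-3ut},\qquad a:=\ell(u+t-2ut),\qquad\eta:=-\ell ut,
\end{equation*}
and take
\begin{equation*}
W_1=\begin{pmatrix}a&\eta\\1&0\end{pmatrix},\qquad W_2=\begin{pmatrix}a&-\eta\\-1&0\end{pmatrix}.
\end{equation*}
We have $1/\ell=(1-u)(1-t)+2u(1-t)+2t(1-u)$. Hence $a>0$, $1-2a=\ell(1-u)(1-t)>0$ and $2\ell u(1-t)\leq1$. The hypothesis on $t$ and $u$ now gives
\begin{equation}\label{small}
16\eta^2\leq\frac{8\ell ut^2}{1-t}=8\psi(t)^2\psi(u)(1-2a)<1-2a\leq1-4a^2.
\end{equation}

Fix a row vector $p$. Let $p_n$ and $q_n$ be $2^n$ times the sums, over $|\omega|=n$, of the squares of the first and second entries of $pW_\omega$. The cross terms cancel, so
\begin{equation*}
p_{n+1}=4a^2p_n+4q_n,\qquad q_{n+1}=4\eta^2p_n.
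\end{equation*}
By \eqref{small}, $4a^2+16\eta^2<1$, and both sequences decay geometrically. The same is therefore true of $2^n\sum_{|\omega|=n}\|W_\omega\|^2$. The Cauchy--Schwarz inequality and \eqref{l2} yield
\begin{equation*}
\sum_\omega\big(1+\|x(\omega)\|\big)\|W_\omega\|<\infty.
\end{equation*}
Every series in \eqref{formal} thus converges absolutely at these matrices. Their products may be rearranged, so \eqref{formal} holds as a matrix identity.

\emph{Step 3: Symmetry.} Let $J:=\operatorname{diag}(1,-1)$, so that $W_2=JW_1J$. Exchanging the two letters in $\omega$ exchanges the coordinates of $x(\omega)$. Hence $\sum_\omega x_2(\omega)W_\omega=JXJ$, and
\begin{equation*}
\Gamma=\frac{1+\mu}2X-\frac{1-\mu}2JXJ.
\end{equation*}
The first row of $\Gamma$ is therefore $(\mu X_{11},X_{12})$. The first row of $(I-W_1-W_2)^{-1}$ is $((1-2a)^{-1},0)$.

\emph{Step 4: Eigenvectors.} Our definitions give $\ell=1-a-\eta$ and
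\begin{equation*}
\ell\zeta^2-(a-2\eta)\zeta-\eta=\ell(\zeta-u)(\zeta-t).
\end{equation*}
For $\zeta\in\{u,t\}$ and $e_\zeta:=\ell\zeta+\eta$, it follows that
\begin{equation*}
(I-W_2)\binom{\zeta}{1-\zeta}=\binom{e_\zeta}{1},\qquad W_1\binom{\zeta}{1-\zeta}=\zeta\binom{e_\zeta}{1}.
\end{equation*}
Thus $(e_\zeta,1)^\top$ is an eigenvector of $V$ with eigenvalue $\zeta$. Applying the first row of \eqref{formal} to it gives
\begin{equation}\label{eig}
X_{11}e_\zeta B(\zeta)+X_{12}=\frac{e_\zeta S(\zeta)}{1-2a},\qquad\zeta\in\{u,t\}.
\end{equation}
Here $e_u=\ell u(1-t)$ and $e_t=\ell t(1-u)$.

Suppose that $\psi(u)B(u)=\psi(t)B(t)$, or equivalently $e_uB(u)=e_tB(t)$. Then \eqref{eig} gives $e_uS(u)=e_tS(t)$. Since $B=\mu+(1-\mu)S$, we obtain $\mu e_u=\mu e_t$. This is impossible, because $e_u-e_t=\ell(u-t)>0$.

\section{Proof of Theorem \ref{th-low}}
It suffices to bound every number smaller than the given rate, so let $r$ be as in Lemma \ref{lem-red}. Put $\sigma:=1+r/2$. By Lemma \ref{lem-slit}, the real part of the principal square root $\sqrt B$ is positive and harmonic on $|\zeta|<\sigma$. It equals $\sqrt B$ on the real segment. Harnack's inequality on this disc gives, for $0\leq s\leq s'<\sigma$,
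\begin{equation}\label{harnack}
\max\Big\{\frac{B(s)}{B(s')},\frac{B(s')}{B(s)}\Big\}\leq\Big(\frac{(\sigma+s')(\sigma-s)}{(\sigma-s')(\sigma+s)}\Big)^2.
\end{equation}

Take $u:=1/\sigma$, so that $\psi(u)=2/r$. With $(s,s')=(u,1)$, inequality \eqref{harnack} gives
\begin{equation*}
B(u)\leq\Big(\frac{(\sigma+1)^2}{\sigma^2+1}\Big)^2\mu\leq4\mu.
\end{equation*}
Take any $t\in(0,1)$ with $\psi(t)<\sqrt r/4$. Then $t<1/5<u$ and $8\psi(t)^2\psi(u)<1$. With $(s,s')=(0,t)$, inequality \eqref{harnack} gives
\begin{equation*}
B(t)\geq\Big(\frac{1-t}{1+t}\Big)^2\geq\frac49.
\end{equation*}
Lemma \ref{lem-two} now yields $\frac49\psi(t)<8\mu/r$. Letting $\psi(t)$ increase to $\sqrt r/4$ proves $r^{3/2}\leq72\mu$. In particular, $r\leq18\mu^{2/3}$.

Finally, if $\mu\leq1/256$, then $\kappa=2/\mu\geq512$. By \eqref{rate}, scheme \eqref{new} has rate $\frac19(\mu/2)^{2/3}\geq\mu^{2/3}/15$ on $\mathcal Q_\mu^m$.

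\end{document}
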